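\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Kawahara equation without conditions at infinity]{The nonlinear Kawahara equation without conditions at infinity: uniqueness and lack of controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear Kawahara equation is exactly controllable on $(0,+\infty)$ if trajectories may grow without restriction at infinity. We prove that the nonlinear term destroys this property. We consider real solutions that are locally in $L^2_tH^5_x\cap H^1_tL^2_x$, with no condition at spatial infinity. If such a solution is square integrable near infinity at one time, then it is so at all times. On the line, the Cauchy problem has at most one solution when the datum is in $L^2$, and a solution with bounded spatial derivative is the only one with its datum. On the half-line, exact and null controllability fail in this class, in every time and for arbitrarily small smooth states. The proof rests on a modified energy with coercive flux and on a frequency function.
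\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem set}
This article deals with the Kawahara equation \cite{Kawahara}
\begin{equation}\label{kaw}
Pu+uu_x=0,\qquad P=\partial_t+\alpha\partial_x+\beta\partial_x^3-\partial_x^5,
\end{equation}
where $u$ is real valued and $\alpha,\beta\in\R$. It models gravity--capillary waves and magneto-acoustic waves in plasmas.

For $\alpha=\beta=1$, Capistrano-Filho, de Sousa and Gallego \cite{CSG} proved a Runge-type approximation theorem for $P$. They deduced that any two states in $L^2(0,+\infty)$ are joined, in any time, by a locally square integrable solution of $Pu=0$. The growth of this solution as $x\to+\infty$ is left free, so that infinity acts as an additional control. The equation of physical interest is \eqref{kaw}, however, and it is not a small perturbation of $Pu=0$ along unbounded trajectories. This leads to the following question.

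\medskip
\noindent\textbf{Problem $\mathcal{N}$:} \textit{Is \eqref{kaw} exactly controllable on $(0,+\infty)$ when no growth condition is imposed? More basically, can a solution of \eqref{kaw} be influenced from infinity at all?}

\subsection{Historical background}
Local controllability results for the nonlinear equation are available on a bounded interval \cite{GG,Chen} and on the circle \cite{ZZ}. On the half-line, the model result is due to Rosier \cite{Rosier}. He showed that the linear Korteweg--de Vries (KdV) equation is not exactly controllable with trajectories in $L^\infty(0,T;L^2)$, and that it becomes so with trajectories in $L^2_{\rm loc}$. His method was extended to the linear KdV--Burgers equation in \cite{Gallego} and to $P$ in \cite{CSG}.

The second part of Problem $\mathcal N$ is a question of uniqueness. Cohen and Kappeler \cite{CK} constructed a nonzero smooth solution of KdV with zero initial value, on a region $0<t<H(x)$ in place of a strip. Chapouto, Killip and Vi\c{s}an \cite{CKV} ask which assumptions are needed for decaying data to produce only decaying solutions of KdV, and they use complete integrability to prove uniqueness among bounded solutions. For \eqref{kaw}, uniqueness is known in Sobolev and Bourgain spaces on the line, see \cite{CLMW}. The unique continuation theorems from two times \cite{KPV,Dawson,Isaza} also assume that the solution belongs to a global Sobolev space at all intermediate times. Uniqueness with no condition at infinity is classical for positive solutions of the heat equation \cite{Widder} and for equations with superlinear absorption \cite{Brezis}. Equation \eqref{kaw} has neither a maximum principle nor dissipation, and we know of no earlier result of this kind for it.

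\subsection{Main results}
For $T>0$ and an open interval $\Omega$, set
\[
\cX(\Omega)=L^2(0,T;H^5_{\rm loc}(\Omega))\cap H^1(0,T;L^2_{\rm loc}(\Omega))\subset C([0,T];H^2_{\rm loc}(\Omega)).
\]
A \emph{solution on $\Omega$} is a real function in $\cX(\Omega)$ that satisfies the equation almost everywhere. Every classical solution on $[0,T]\times\Omega$ qualifies, whatever its growth. No boundary condition is imposed, so all boundary controls are allowed.

The first result says that the equation supplies its own condition at infinity.

\begin{theorem}\label{main1}
Let $u$ be a solution of \eqref{kaw} on $(0,+\infty)$.
\begin{itemize}
\item[(i)] For each compact interval $I\subset(0,T)$ there is $C=C(u,I)$ such that
\[
\int_1^L u^2(t,x)\,dx\le CL^3,\qquad t\in I,\ L>1.
\]
\item[(ii)] If $u(t_0)\in L^2(1,+\infty)$ for some $t_0\in[0,T]$, then $u\in C([0,T];L^2(1,+\infty))$. In this case, for each $\lambda>0$ there is $C=C(u,\lambda)$ such that
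\begin{equation}\label{tail}
\sup_{0\le t\le T}\int_{2\rho}^{\infty}u^2(t,x)\,dx\le C\Big(\int_\rho^\infty u^2(0,x)\,dx+e^{-\lambda\rho}\Big),\qquad\rho\ge1 .
\end{equation}
\end{itemize}
\end{theorem}

The second result gives uniqueness with no growth assumption on the competing solution $u$.

\begin{theorem}\label{main2}
Let $u$ and $\bar u$ be solutions of \eqref{kaw} on $\Omega$ with $u(0)=\bar u(0)$. Then $u=\bar u$ in each of the following cases:
\begin{itemize}
\item[(i)] $\Omega=\R$ and $u(0)\in L^2(\R)$;
\item[(ii)] $\Omega=\R$ and $\bar u_x\in L^\infty((0,T)\times\R)$;
\item[(iii)] $\Omega=(0,+\infty)$, $\bar u_x\in L^\infty((0,T)\times\Omega)$, both solutions belong to $L^2(0,T;H^5(0,1))\cap H^1(0,T;L^2(0,1))$, and $u=\bar u$, $u_x=\bar u_x$ at $x=0$.
\end{itemize}
\end{theorem}

The third result answers Problem $\mathcal N$ in the negative for this class of solutions.

\begin{theorem}\label{main3}
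For solutions of \eqref{kaw} on $(0,+\infty)$ the following holds.
\begin{itemize}
\item[(i)] For every $u_0\in L^2(0,+\infty)$ there is $z\in\bigcap_kH^k(0,+\infty)$ such that, whatever $T>0$ and $\eps\ne0$, no solution satisfies $u(0)=u_0$ and $u(T)=\eps z$.
\item[(ii)] If $u(0,x)=u(T,x)=0$ for all large $x$, then $u\equiv0$. In particular, no nonzero state with bounded support can be driven to zero, or reached from zero, in any time.
\end{itemize}
\end{theorem}

\subsection{Final comments and paper's outline}

\begin{remarks}\leavevmode
\begin{itemize}
\item[i.] The exponent $3$ in Theorem \ref{main1} is optimal, as the solution $x/(1+t)-\alpha$ shows.
\item[ii.] The obstruction is due to the nonlinearity. The construction in \cite[Corollary 4.2 and Section 5]{CSG} works on the whole line. After a convolution in $x$, it gives a $C^\infty$ solution of $Pu=0$ that joins $0$ to a nonzero state in $C_c^\infty(0,+\infty)$. Thus the linear analogues of Theorem \ref{main2}(i), (ii) and Theorem \ref{main3}(ii) fail even for smooth solutions.
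\item[iii.] In Theorem \ref{main2}(ii), $\bar u$ may be periodic, almost periodic, step-like or linearly growing. Part (iii) says that a trajectory with bounded slope is determined by its initial state and two boundary inputs, so there is no further control at infinity.
\item[iv.] We do not treat distributional solutions that are merely in $L^2_{\rm loc}$, because the proof uses the local energy. We also leave open uniqueness for data outside $L^2$ when neither solution has bounded slope.
\item[v.] The proof uses only the local conservation laws for $u$, $u^2$ and the energy. The first law gives a growth bound by the test function method \cite{MP}. The flux in the third law is an indefinite quadratic form in $(u_{xxxx},u^2)$. We make it positive by adding a multiple of $u^2\partial_x^{-1}u$ to the energy. This term couples the first two laws, in the spirit of the div--curl lemma \cite{Tartar} and of interaction Morawetz functionals \cite{PV}. We then show that the quotient of the weighted energy by the weighted mass obeys a Riccati inequality. Such quotients are familiar from logarithmic convexity \cite{AN}. The comparison of the mass and energy currents by the Cauchy--Schwarz inequality comes from Tao's monotonicity formula for the defocusing generalized KdV equation \cite{Tao}.
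\item[vi.] The weight in that quotient behaves like $x^{-p}$. The growth bound requires $p>3$, while the comparison of the currents fails for large $p$. The value $p=10/3$ meets both requirements.
\end{itemize}
\end{remarks}

Section \ref{S2} contains the notation and two auxiliary lemmas. The modified energy is studied in Section \ref{S3} and used in Section \ref{S4} to bound the growth of solutions. Section \ref{S5} introduces the frequency function and completes the proof of Theorem \ref{main1}. Theorems \ref{main2} and \ref{main3} are proved in Section \ref{S6}.

\section{Preliminaries}\label{S2}

\subsection{Localization}
In order to handle differences of solutions, in Sections \ref{S2}--\ref{S5} we let $u\in\cX(0,+\infty)$ be a real solution of
\begin{equation}\label{gen}
u_t+\beta u_{xxx}-u_{xxxxx}+uu_x+(au)_x=0,
\end{equation}
where $a=a(t,x)$ is real, $|a|\le K(1+x)$ and $|a_x|\le K$. The choice $a=\alpha$ gives \eqref{kaw}.

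Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi=0$ for $x\le1$ and $\chi=1$ for $x\ge2$. Put $v=\chi u$ and write $v_j=\partial_x^jv$. Then $v=0$ for $x\le 1$, and
\begin{equation}\label{veq}
v_t+f_x=g-(av)_x,\qquad f=\tfrac12v^2+\beta v_2-v_4,
\end{equation}
where $g\in L^2$ is supported in $[0,T]\times[1,2]$. The norm $\|v(t)\|_{H^2(1,2)}$ is bounded, and
\[
b(t):=1+\|g(t)\|_{L^2}^2+\|v(t)\|_{H^4(1,2)}^2\in L^1(0,T).
\]
Integrals in $x$ without limits are taken over $(1,+\infty)$. The positive constants $c$ and $C$, and those in $O(\cdot)$, may depend on $u,T,\beta,K$ and on the time interval considered. They never depend on $t$ or on the parameters $L$ and $R$ below. Differential identities hold for almost every $t$. The chain rules behind them follow from the density of smooth functions in $\cX$.

Multiplying \eqref{veq} by $2v$ gives
\begin{equation}\label{local}
(v^2)_t=(J-av^2)_x-a_xv^2+2vg,
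\end{equation}
where
\begin{equation}\label{J}
\begin{split}
J&=2vv_4-2v_1v_3+v_2^2-\tfrac23v^3-\beta(2vv_2-v_1^2)\\
&=5v_2^2+3\beta v_1^2-\tfrac23v^3-(5v_1^2+\beta v^2)_{xx}+(v^2)_{xxxx}.
\end{split}
\end{equation}
Hence, for a Lipschitz weight $\omega(x)$ with bounded support,
\begin{equation}\label{mass}
\frac{d}{dt}\int\omega v^2=-\int\omega'J+\int(a\omega'-a_x\omega)v^2+2\int\omega vg .
\end{equation}
We also set
\[
e=\tfrac12v_2^2+\tfrac\beta2v_1^2-\tfrac16v^3,\qquad V=\int_1^xv\,dy,\qquad D=|v|^3+\sum_{i+j\le4}|v_iv_j|,
\]
so that $|J|+|e|\le CD$.

\subsection{Auxiliary lemmas}
For $L>1$, let $\|\cdot\|$ be the norm of $L^2(1,L)$, and put
\[
\theta(x)=(1-x/L)_+,\qquad [q]_n=\int_1^L\theta^nq\,dx .
\]
We will use the following functions of $t$ and $L$:
\[
M=[v^2]_0,\quad \mu=[v^2]_6,\quad m=[v^2]_{10},\quad G=[v_4^2+v^4]_8,\quad S=\sum_{j=0}^3\|\theta^jv_j\|.
\]
Since $\theta$ is nonincreasing, the Cauchy--Schwarz inequality gives
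\begin{equation}\label{V}
|V|\le\theta^{-n/2}\big(L[v^2]_n\big)^{1/2}\quad\text{on }(1,L),\qquad n\ge0.
\end{equation}

\begin{lemma}\label{interp}
For $r\ge0$ and $0\le j\le k\le4$, $k\geq 1$, we have, with $C=C(r)$,
\begin{equation}\label{GN}
\|\theta^{r+j}v_j\|\le C\|\theta^rv\|^{1-j/k}\big(\|\theta^{r+k}v_k\|+\|\theta^rv\|\big)^{j/k}.
\end{equation}
Consequently, for every $\eps>0$,
\begin{align}
S&\le\eps G^{1/2}+C_\eps M^{1/2},\label{Sb}\\
[D]_{4+2r}&\le C\big([v^2]_{2r}^{1/2}G^{1/2}+[v^2]_{2r}\big).\label{Db}
\end{align}
\end{lemma}

\begin{proof}
Let $n_j=\|\theta^{r+j}v_j\|$ and $\sigma_j=n_0+\dots+n_j$. As $|\theta'|\le1$, an integration by parts gives $n_j^2\le n_{j-1}(n_{j+1}+Cn_j)$ for $1\le j\le3$. Thus $\sigma_j^2\le C\sigma_{j-1}\sigma_{j+1}$, and so $\sigma_j\le C\sigma_0^{1-j/k}\sigma_k^{j/k}$. The case $j=k-1$ and Young's inequality give $\sigma_k\le C(n_0+n_k)$. This proves \eqref{GN}, and \eqref{Sb} follows. For \eqref{Db}, note that $n_in_j\le Cn_0(n_4+n_0)$ if $i+j\le4$, and that $[|v|^3]_{4+2r}\le n_0G^{1/2}$.
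\end{proof}

\begin{lemma}\label{ode}
Let $y$ be locally absolutely continuous on an interval with endpoints $t_1<t_2$. Assume that $y'\ge c|y|^r-\gamma$, where $r>1$, $\gamma\ge0$ and $\int_{t_1}^{t_2}\gamma\le\Gamma$. Then
\[
-\Gamma-\big(c(r-1)(t-t_1)\big)^{-\frac1{r-1}}\le y(t)\le\Gamma+\big(c(r-1)(t_2-t)\big)^{-\frac1{r-1}},
\]
and $y(t)\ge y(s)-\Gamma$ for $s\le t$.
\end{lemma}

\begin{proof}
The function $z(s)=y(s)-\int_s^{t_2}\gamma$ satisfies $z'\ge cz_+^r$. If $z(t)>0$, then $(z^{1-r})'\le-c(r-1)$ on $[t,t_2)$, so $z(t)^{1-r}\ge c(r-1)(t_2-t)$. This gives the upper bound. The lower bound follows by considering $-y(-t)$, and the last assertion by integration.
\end{proof}

\section{Modified energy estimate}\label{S3}

Define the modified energy
\[
h=\frac L9[e]_9-\frac7{30}[v^2V]_8,
\]
which is absolutely continuous on $[0,T]$, and the positive definite form
\begin{equation}\label{Q}
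Q(X,Y)=X^2-11XY+31Y^2=\big(X-\tfrac{11}2Y\big)^2+\tfrac34Y^2 .
\end{equation}

\begin{proposition}\label{energy}
For every $\eps>0$ and all $L>1$,
\begin{equation}\label{hprime}
h'\ge\frac52\Big[Q\Big(v_4,\frac{v^2}{30}\Big)\Big]_8-\eps G-C_\eps\Big(L^2+\frac\mu L\Big)M-CLb .
\end{equation}
\end{proposition}

\begin{proof}
We call a term \emph{admissible} if, for each $\eps>0$, its modulus is at most $\eps G+C_\eps(L^2+\mu/L)M+CLb$. We write $\simeq$ for equality up to admissible terms. By Lemma \ref{interp}, the quantities
\[
S(G^{1/2}+S)\qquad\text{and}\qquad\big(L+(\mu/L)^{1/2}\big)[D]_4
\]
are admissible. Put $\psi=\frac L9\theta^9$ and $w=-\psi'=\theta^8$, and note that $|w^{(j)}|\le C\theta^{8-j}$ for $j\le 4$.

\medskip
\noindent\textbf{Step 1.} The energy term.
\medskip

We have $\frac d{dt}\int\psi e=\int Wv_t$, where
\[
W=(\psi v_2)_{xx}-\beta(\psi v_1)_x-\tfrac12\psi v^2=-\psi f-Z,\qquad Z=2wv_3+w'v_2-\beta wv_1 .
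\]
We insert $v_t=-f_x+g-a_xv-av_1$. Since $|Z_x-2wv_4|\le C\theta^4\sum_{j\le3}\theta^j|v_j|$, the first term gives
\[
-\int Wf_x=\frac12\int wf^2-\int Z_xf=\Big[\frac52v_4^2-\frac32v^2v_4+\frac18v^4\Big]_8+O\big(S(G^{1/2}+S)\big).
\]
Next, $\int Wg=O(Lb)$ and $\int Wa_xv=O(L[D]_4)$. For the last term we use the identity
\[
Wv_1=\big(v_1(\psi v_2)_x-\psi v_2^2-\beta\psi v_1^2+\psi e\big)_x+we .
\]
As $|a_x|\le K$ and $|a|\le2KL$ on $(1,L)$, it yields $\int Wav_1=O(L[D]_4)$. Therefore
\begin{equation}\label{E1}
\frac d{dt}\int\psi e\simeq\Big[\frac52v_4^2-\frac32v^2v_4+\frac18v^4\Big]_8 .
\end{equation}

\medskip
\noindent\textbf{Step 2.} The interaction term.
\medskip

From \eqref{local} and $V_t=-f-av+\int_1^xg$ we obtain
\[
\begin{split}
\frac d{dt}\int wv^2V={}&-\int w(vJ+v^2f)-\int w'VJ+\int(aw'-a_xw)v^2V\\
&+\int w\Big(2vgV+v^2\int_1^xg\Big).
\end{split}
\]
By \eqref{V} with $n=6$, the second and third integrals on the right are $O((\mu/L)^{1/2}[D]_4)$ and $O((L\mu)^{1/2}M)$. The fourth is $O(b^{1/2}(1+\mu))$. All three are admissible, because $(L\mu)^{1/2}\le L^2+\mu/L$ and $b^{1/2}\mu\le Lb+\mu M/L$. In the first integral,
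\[
vJ+v^2f=(v^2v_4-2vv_1v_3+vv_2^2)-\tfrac16v^4+\beta(vv_1^2-v^2v_2).
\]
Expanding the derivatives, one checks that
\begin{align*}
v^2v_4-2vv_1v_3+vv_2^2&=\tfrac52v^2v_4-\tfrac73(v^2v_3)_x+(v^2v_2)_{xx}-\tfrac16(v^2v_1)_{xxx},\\
vv_1^2-v^2v_2&=\tfrac12(v^2v_1)_x-\tfrac32v^2v_2 .
\end{align*}
After the outer derivatives are moved onto $w$, each term containing $v^2v_j$ with $1\le j\le3$ contributes $O(G^{1/2}S)$. Hence
\begin{equation}\label{E2}
\frac d{dt}\int wv^2V\simeq-\Big[\frac52v^2v_4-\frac16v^4\Big]_8 .
\end{equation}
Combining \eqref{E1} and \eqref{E2}, we arrive at
\[
h'\simeq\Big[\frac52v_4^2-\frac{11}{12}v^2v_4+\frac{31}{360}v^4\Big]_8=\frac52\Big[Q\Big(v_4,\frac{v^2}{30}\Big)\Big]_8 .\qedhere
\]
\end{proof}

The next lemma will allow us to work with states that are square integrable but have infinite energy.

\begin{lemma}\label{lower}
For all $L>1$,
\begin{align}
h&\ge-CL(M+M^2)\quad\text{for every }t\in[0,T],\label{hlow}\\
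m'&\ge360L^{-2}h-C(1+L^{-3}m)M-Cb .\label{mlow}
\end{align}
\end{lemma}

\begin{proof}
Let $X=[v_2^2]_9^{1/2}$. By \eqref{GN} with $r=5/2$, $j=1$, $k=2$,
\begin{equation}\label{v1}
[v_1^2]_7\le CM^{1/2}(X+M^{1/2}).
\end{equation}
Sobolev's inequality then gives $\|\theta^{7/2}v\|_{L^\infty}\le C(X+M^{1/2})$, so $[|v|^3]_9\le CM(X+M^{1/2})$. It follows that $[e]_9\ge-C(M+M^2)$. Also, by \eqref{V} with $n=10$,
\begin{equation}\label{vV}
|[v^2V]_8|\le(Lm)^{1/2}M .
\end{equation}
This proves \eqref{hlow}. Next, \eqref{mass} gives
\begin{equation}\label{mprime}
m'=\frac{10}L[J]_9+O(M+b^{1/2}).
\end{equation}
By the second formula in \eqref{J} and by \eqref{v1},
\[
[J]_9=4[e]_9+3X^2+O([v_1^2]_7+M)\ge4[e]_9-CM .
\]
Expressing $[e]_9$ through $h$ and using \eqref{vV}, we get \eqref{mlow}.
\end{proof}

\section{Growth at infinity}\label{S4}

Let $\cT$ be the interval $(0,T)$ together with those endpoints $t\in\{0,T\}$ at which $v(t)\in L^2(1,+\infty)$. Given a compact interval $I\subset\cT$, we denote by $I'$ a compact interval in $\cT$ that is a neighbourhood of $I$ in $[0,T]$.

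\begin{proposition}\label{growth}
Let $I\subset\cT$ be a compact interval. Then, for all $L>1$,
\begin{equation}\label{Mb}
\sup_IM\le CL^3 .
\end{equation}
If $T\notin I$, then also
\begin{equation}\label{Gb}
\sup_I|h|+\int_IG\,dt\le CL^5 .
\end{equation}
\end{proposition}

\begin{proof}
Set $(\tilde M,\tilde\mu,\tilde m)=L^{-3}(M,\mu,m)$ and $(\tilde G,\tilde h)=L^{-5}(G,h)$. The estimate of each step is proved for every compact interval $I\subset\cT$, so it is afterwards available on $I'$ too.

\medskip
\noindent\textbf{Step 1.} We show that $\int_I\tilde M\,dt\le C$.
\medskip

Let $y=-L^{-2}[v]_9$. By \eqref{veq}, $y'=9L^{-3}[f+av]_8+O(b)$. Integrating by parts,
\[
|[\beta v_2-v_4+av]_8|\le CL[|v|]_4\le\tfrac14[v^2]_8+CL^3 .
\]
Hence
\begin{equation}\label{y1}
y'\ge L^{-3}[v^2]_8-Cb,\qquad y^2\le L^{-3}[v^2]_8 .
\end{equation}
By Lemma \ref{ode}, $y(t)$ is bounded independently of $L$ for each $t\in(0,T)$. The same is true at an endpoint that belongs to $\cT$, by the second inequality in \eqref{y1}. Integrating the first one gives $\int_I[v^2]_8\,dt\le CL^3$. We conclude by replacing $L$ with $2L$, since $1-x/(2L)\ge1/2$ on $(1,L)$.

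\medskip
\noindent\textbf{Step 2.} Bounds for the modified energy.
\medskip

By Proposition \ref{energy}, and by \eqref{mass} and \eqref{Db},
\[
\tilde h'\ge2c\,\tilde G-C_1(1+\tilde\mu)\tilde M-Cb,\qquad|\tilde\mu'|\le C\big(\tilde M^{1/2}\tilde G^{1/2}+\tilde M+b\big).
\]
On $I'$ consider now
\[
y(t)=\tilde h(t)-C_1\tilde\mu(t)\int_t^{\max I'}\tilde M\,ds .
\]
The integral is bounded by Step 1. The product $\tilde\mu\tilde M$ cancels in $y'$, so Young's inequality gives
\begin{equation}\label{y2}
y'\ge c\,\tilde G-C(\tilde M+b).
\end{equation}
The Cauchy--Schwarz inequality gives $\mu\le[v^2]_4\le L^3\tilde G^{1/2}$. By \eqref{Db} with $r=2$ and \eqref{V} with $n=6$,
\[
L[|e|]_9\le CL^5(\tilde G^{3/4}+\tilde G^{1/2}),\qquad[v^2|V|]_8\le(L\mu)^{1/2}[v^2]_5\le L^5\tilde G^{3/4}.
\]
Thus $|y|\le C(1+\tilde G)^{3/4}$, and $y'\ge c|y|^{4/3}-C(\tilde M+b)$ on $I'$.

We apply Lemma \ref{ode}. If $0\in I$, we also use that $y(0)\ge-C$, which follows from \eqref{hlow}. In all cases,
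\begin{equation}\label{hI}
\tilde h\ge y\ge-C\quad\text{on }I .
\end{equation}
If $T\notin I$, the lemma also bounds $y$ from above on $I$, and then \eqref{y2} gives
\begin{equation}\label{yI}
\sup_I|y|+\int_I\tilde G\,dt\le C .
\end{equation}

\medskip
\noindent\textbf{Step 3.} Bounds at every time.
\medskip

By \eqref{mlow} and \eqref{hI}, we have $(\log(1+\tilde m))'\ge-C(\tilde M+b)$ on $I'$. There is a time $s\in I'$ with $s\ge\max I$ and $\tilde m(s)\le C$. Indeed, we take $s=T$ if $T\in I$, and otherwise such a time exists by Step 1. Integrating up to $s$, we get $\tilde m\le C$ on $I$. Replacing $L$ with $2L$ gives \eqref{Mb}. In particular $\tilde\mu\le C$ on $I$, so \eqref{yI} implies \eqref{Gb}.
\end{proof}

\section{Frequency function and propagation of square integrability}\label{S5}

\subsection{The frequency function}
For $R\ge1$ let $\phi(x)=(1+x/R)^{-10/3}$, so that
\begin{equation}\label{phi}
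(\phi')^2=\tfrac{10}{13}\,\phi\,\phi'' .
\end{equation}
This weight is a superposition of the previous ones. Let $d\nu=\frac{L^{10}}{10!}|\phi^{(11)}(L)|\,dL$ on $(1,+\infty)$. Taylor's formula gives, for $x\ge1$,
\[
\int\theta^{10}\,d\nu=\phi(x),\qquad\int\frac{10}L\theta^9\,d\nu=|\phi'(x)|,\qquad\int\frac{90}{L^2}\theta^8\,d\nu=\phi''(x).
\]
It also shows that $\nu$ has mass at most $\phi(0)=1$, and that $\nu((x,+\infty))\le2^{10}\phi(x/2)\le C\phi(x)$. Moreover $\int L^3\,d\nu<\infty$, because $10/3>3$. Define
\begin{gather*}
\cM=1+\int m\,d\nu=1+\int\phi v^2dx,\qquad\cH=\int\frac{90}{L^2}h\,d\nu,\qquad N=\frac{\cH}{\cM},\\
\cG=\int\frac{90}{L^2}G\,d\nu=\int\phi''(v_4^2+v^4)\,dx .
\end{gather*}
By Fubini's theorem, $\int M\,d\nu\le C\cM$.

By \eqref{Mb} and dominated convergence, $\cM$ is finite and continuous on $\cT$. On a compact interval $I\subset\cT\setminus\{T\}$, Proposition \ref{growth} together with \eqref{mprime} and \eqref{Db} gives $\int_I|m'|\,dt\le CL^3$. It also gives $\int_I|h'|\,dt\le CL^5$, since $|h|\le CL^5$ and \eqref{hprime} bounds the negative part of $h'$. Therefore $\cM$ and $\cH$ are locally absolutely continuous on $\cT\setminus\{T\}$ and may be differentiated under the integral in $L$. The function $\cG$ is locally integrable there.

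\begin{proposition}\label{freq}
Let $I\subset\cT$ be a compact interval. There are $c,C>0$, independent of $R$, such that almost everywhere on $I$
\begin{equation}\label{Ric}
N'\ge c\,\frac{\cG}{\cM}-Cb,\qquad N^2+\Big(\frac{\cM'}{\cM}\Big)^2\le C\Big(\frac{\cG}{\cM}+b\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<\eps<1$ and put
\[
A=\int|\phi'|vv_4,\qquad B=\frac1{30}\int|\phi'|v^3,\qquad\cQ=\int\phi''Q\Big(v_4,\frac{v^2}{30}\Big).
\]
Then $c\,\cG\le\cQ\le C\cG$. Since $\mu\le CL^3$ on $I$, integrating \eqref{hprime} against $90L^{-2}d\nu$ gives
\begin{equation}\label{Hp}
\cH'\ge\tfrac52\cQ-\eps\cG-C_\eps b\cM .
\end{equation}

Next we integrate by parts in $[J]_9$ and $[e]_9$ until every quadratic term contains an undifferentiated factor $v$. In view of \eqref{mprime}, \eqref{vV} and \eqref{Mb}, this gives
\begin{align*}
m'&=\frac{10}L\Big[5vv_4-\frac23v^3\Big]_9+O\big(L^{-1}M^{1/2}S+M+b^{1/2}\big),\\
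\frac{90}{L^2}h&=\frac{10}L\Big[\frac12vv_4-\frac16v^3\Big]_9+O\big(L^{-1}M^{1/2}S+M\big).
\end{align*}
Integrating against $d\nu$ and using \eqref{Sb}, we find
\begin{equation}\label{AB}
\begin{gathered}
\cM'=5(A-4B)+r_1,\qquad\cH=\tfrac12(A-10B)+r_2,\\
|r_1|+|r_2|\le\eps(\cM\cG)^{1/2}+C_\eps b^{1/2}\cM .
\end{gathered}
\end{equation}
We apply the Cauchy--Schwarz inequality to each of the two squares in \eqref{Q}. By \eqref{phi},
\begin{equation}\label{CS}
Q(A,B)\le\Big(\int\frac{(\phi')^2}{\phi''}v^2\Big)\cQ\le\frac{10}{13}\cM\cQ .
\end{equation}
In particular $A^2+B^2\le C\cM\cG$, and the second inequality in \eqref{Ric} follows from \eqref{AB}.

For the first inequality we use the identity
\[
10(A-4B)(A-10B)=13\,Q(A,B)-3(A^2-AB+B^2).
\]
The form $A^2-AB+B^2$ is positive definite. Hence, by \eqref{CS}, there is an absolute constant $\delta\in(0,1)$ such that
\[
(A-4B)(A-10B)\le\tfrac{13}{10}(1-\delta)Q(A,B)\le(1-\delta)\cM\cQ .
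\]
With \eqref{AB} and Young's inequality, this yields
\[
\cH\cM'\le\tfrac52(1-\delta)\cM\cQ+C\eps\cM\cG+C_\eps b\cM^2 .
\]
Together with \eqref{Hp}, we obtain
\[
\cM^2N'=\cM\cH'-\cH\cM'\ge\tfrac52\delta\,\cM\cQ-C\eps\cM\cG-C_\eps b\cM^2 .
\]
It remains to fix $\eps$ small enough.
\end{proof}

\subsection{Absence of flux from infinity}

\begin{proposition}\label{prop}
Assume that $v(t_0)\in L^2(1,+\infty)$ for some $t_0\in[0,T]$. Then $v\in C([0,T];L^2(1,+\infty))$ and, in integrated form on $[0,T]$,
\begin{equation}\label{bal}
\frac d{dt}\int v^2=-\int a_xv^2+2\int vg .
\end{equation}
Furthermore, let $\omega>0$ be smooth on $[1,+\infty)$, with $0<\omega'=O(x^{-2})$ as $x\to+\infty$ and
\begin{equation}\label{om}
(1+|a|)\omega'\le\Lambda\omega,\qquad|\omega^{(j)}|\le\Lambda\omega'\quad(2\le j\le5).
\end{equation}
Then, with a constant that depends on $\omega$ only through $\Lambda$,
\begin{equation}\label{kato}
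\sup_{0\le t\le T}\int\omega v^2(t)\le C\Big(\int\omega v^2(0)+\omega(2)\Big).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{freq}, $N'\ge cN^2-Cb$ on compact subintervals of $\cT$. If $0\in\cT$, then $N(0)\ge-C$ by \eqref{hlow}. Lemma \ref{ode}, applied on $I'\setminus\{T\}$, therefore shows that for every compact interval $I\subset\cT$, uniformly in $R$,
\begin{equation}\label{Nb}
N\ge-C\ \text{ on }I\setminus\{T\},\qquad\text{and}\qquad N\le C\ \text{ on }I\ \text{ if }T\notin I .
\end{equation}

\medskip
\noindent\textbf{Claim 1.} We may assume that $t_0<T$.
\medskip

Suppose that $t_0=T$ and take $I=[T/2,T]$. Integrating \eqref{mlow} against $d\nu$ gives $\cM'\ge4\cH-Cb\cM$. By \eqref{Nb}, $(\log\cM)'\ge-Cb$ on $[T/2,T)$. As $\cM$ is continuous at $T$,
\[
\cM(T/2)\le C\cM(T)\le C\Big(1+\int v^2(T)\Big).
\]
Letting $R\to+\infty$, we find $v(T/2)\in L^2$.

\medskip
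\noindent\textbf{Claim 2.} On every compact interval $I\subset\cT\setminus\{T\}$,
\begin{equation}\label{good}
\sup_I\int v^2\le C,\qquad\int_IG\,dt\le CL^2 .
\end{equation}

We may suppose that $t_0\in I$. By \eqref{Nb} and the first inequality in \eqref{Ric}, $\int_I\cG/\cM\,dt\le C$. By the second inequality, the oscillation of $\log\cM$ on $I$ is bounded. Since $\cM(t_0)\le C$, we get $\sup_I\cM+\int_I\cG\,dt\le C$, uniformly in $R$. Letting $R\to+\infty$ gives the first bound in \eqref{good}. Choosing $R=L$ gives the second, because then $\phi''\ge cL^{-2}$ on $(1,L)$.

\medskip
\noindent\textbf{Claim 3.} The norm $\|v(t)\|_{L^2}$ is bounded on $[0,T]$, and \eqref{bal} holds on $[0,T)$.
\medskip

Let $I$ be as in Claim 2. We take $\omega=\theta^{10}$ in \eqref{mass} and let $L\to+\infty$. Recall that $[J]_9=[5vv_4-\frac23v^3]_9+O(M^{1/2}S)$. Hence, for $\rho>1$ and $\eps>0$,
\[
|[J]_9|\le C\int_1^\rho D\,dx+\big(C\|v\|_{L^2(\rho,+\infty)}+\eps\big)G^{1/2}+C_\eps .
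\]
By \eqref{good},
\[
\limsup_{L\to+\infty}\frac1L\int_I|[J]_9|\,dt\le C\|v\|_{L^2(I\times(\rho,+\infty))}+C\eps ,
\]
so this limit is zero. The remaining terms converge by dominated convergence; in particular $L^{-1}\int_I[|a|v^2]_9\,dt\to0$. Thus \eqref{bal} holds on $\cT\setminus\{T\}$. By Gronwall's lemma, $\|v(t)\|_{L^2}$ is bounded on $(0,T)$, and by Fatou's lemma it is bounded on $[0,T]$. In particular $0\in\cT$, and Claim 3 follows.

\medskip
We now prove \eqref{kato} by Kato's weighted energy argument \cite{Kato}. From \eqref{good} and \eqref{Db} we have $\int_I\int_1^LD\,dx\,dt\le CL$ for compact $I\subset[0,T)$. Hence $x^{-2}D$ is integrable on $I\times(1,+\infty)$. Since $\omega-\omega(+\infty)=O(x^{-1})$, we may use the weight $(\omega-\omega(+\infty))\theta$ in \eqref{mass} and let $L\to+\infty$. Adding a multiple of \eqref{bal}, we see that \eqref{mass} holds for $\omega$ on $[0,T)$. The same integrability justifies the integrations by parts that follow.

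By \eqref{J} and \eqref{om},
\[
\int\omega'J\ge5\int\omega'v_2^2-C\int\omega'(v^2+v_1^2)-\frac23\int\omega'|v|^3 .
\]
Moreover,
\begin{gather*}
\int\omega'|v|^3\le\|v\|_{L^2}\|\sqrt{\omega'}v\|_{L^2}\|\sqrt{\omega'}v\|_{L^\infty}\le C\int\omega'(v^2+v_1^2),\\
\int\omega'v_1^2=-\int\omega'vv_2+\frac12\int\omega'''v^2\le\eps\int\omega'v_2^2+C_\eps\int\omega'v^2 .
\end{gather*}
Thus $-\int\omega'J\le C\int\omega v^2$, and \eqref{mass} gives
\[
\frac d{dt}\int\omega v^2\le C\int\omega v^2+C\omega(2)b .
\]
Gronwall's lemma, with Fatou's lemma at $t=T$, proves \eqref{kato}.

Finally, the weights $\omega=x/(\rho+x)$, $\rho\ge1$, satisfy \eqref{om} with $\Lambda$ independent of $\rho$. So \eqref{kato} shows that $\sup_t\int_\rho^\infty v^2\to0$ as $\rho\to+\infty$. As $v\in C([0,T];L^2_{\rm loc})$, we conclude that $v\in C([0,T];L^2)$. Hence \eqref{bal} extends to $[0,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
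Take $a=\alpha$. Since $u$ is continuous on $[0,T]\times[1,2]$ and equals $v$ for $x\ge2$, part (i) follows from \eqref{Mb}, and the continuity in (ii) follows from Proposition \ref{prop}. The weight $\omega=(1+e^{-\lambda(x-2\rho)})^{-1}$ satisfies \eqref{om} with $\Lambda=\Lambda(\alpha,\lambda)$. Furthermore $\omega\ge1/2$ for $x\ge2\rho$, $\omega\le e^{-\lambda\rho}$ for $x\le\rho$, and $\omega(2)\le e^{2\lambda}e^{-\lambda\rho}$. Hence \eqref{kato} gives \eqref{tail}.\qed

\section{Applications to uniqueness and to the control problem}\label{S6}

\subsection{Proof of Theorem \ref{main2}}
The reflection $(t,x)\mapsto(T-t,-x)$ preserves \eqref{kaw}. It also preserves \eqref{gen}, provided that $a$ is reflected too. Since $t_0=T$ is allowed in Theorem \ref{main1} and Proposition \ref{prop}, both results apply near $-\infty$ as well.

\medskip
\noindent\emph{Case (i).} By Theorem \ref{main1}, $u$ and $\bar u$ belong to $C([0,T];L^2(\R))$. Passing to a moving frame, we may assume that $\alpha=0$. Let $W(t)$ be the group of the linear equation, and let $X_{s,\sigma}$ be the space of $q$ such that $W(-t)q\in H^\sigma(\R;H^s(\R))$. By \cite[Theorem 1.1]{CLMW}, for $s>-7/4$ there is $\sigma\in(1/2,1)$ such that the Cauchy problem with datum in $H^s(\R)$ has a unique local solution in $C_tH^s\cap X_{s,\sigma}$. Its existence time depends only on the norm of the datum.

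As in Zhou's argument for KdV \cite{Zhou}, the equation itself places our solutions in this class. Indeed, $(u^2)_x\in L^\infty(0,T;H^{-8/5})$, because $L^1\subset H^{-3/5}$. Hence $W(-t)u\in H^1(0,T;H^{-8/5})$, and $u$ is the restriction of an element of $X_{-8/5,1}\subset X_{-8/5,\sigma}$. The same holds for $\bar u$. Since $-8/5>-7/4$, finitely many applications of the quoted theorem give $u=\bar u$.

\medskip
\noindent\emph{Case (ii).} The difference $q=u-\bar u$ solves \eqref{gen} with $a=\alpha+\bar u$. Here $a_x$ and $a(\cdot,1)$ are bounded, so $|a|\le K(1+|x|)$. As $q(0)=0$, Proposition \ref{prop} applies at both ends, and $q\in C([0,T];L^2(\R))$. Subtracting \eqref{mass} from \eqref{bal}, we see that $q$ satisfies \eqref{mass}, with $g=0$, for every smooth weight that vanishes for $x\le2$ and equals $1$ near $+\infty$. The same is true at $-\infty$. A partition of unity gives
\[
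\frac d{dt}\int_\R q^2\,dx=-\int_\R\bar u_xq^2\,dx ,
\]
and $q=0$ by Gronwall's lemma.

\medskip
\noindent\emph{Case (iii).} We argue in the same way at $+\infty$. At $x=0$ we have $q=q_x=0$, so by \eqref{J} the flux in \eqref{local} reduces to $q_{xx}^2$. Thus
\[
\frac d{dt}\int_0^\infty q^2\,dx=-q_{xx}^2(t,0)-\int_0^\infty\bar u_xq^2\,dx ,
\]
and again $q=0$.\qed

\subsection{A Carleman estimate}
We need an estimate that is uniform in an exponential weight, of the type used for KdV in \cite{KPV}.

\begin{lemma}\label{carl}
There is $C_0=C_0(T,\alpha,\beta)$ with the following property. Let $\lambda>0$, and let $q,F_0,F_1$ be supported in $[0,T]\times\R$, with $e^{\lambda x}q$, $e^{\lambda x}F_0$, $e^{\lambda x}F_1\in L^1(\R^2)$. If $Pq=F_0+\partial_xF_1$ in $\mathcal D'(\R^2)$, then
\[
\|e^{\lambda x}q\|_{L^\infty_xL^2_t}\le C_0\big(\|e^{\lambda x}F_0\|_{L^1}+\|e^{\lambda x}F_1\|_{L^1}\big).
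\]
\end{lemma}

\begin{proof}
Let $p_z(\zeta)=z+\alpha\zeta+\beta\zeta^3-\zeta^5$, where $z=\gamma+i\tau$ and $\tau\in\R$. Fix $\gamma=\gamma(\alpha,\beta)\ge1$ so large that the roots $\zeta_j$ of $p_z$ satisfy $|\zeta_j|\le C|z|^{1/5}$ and $|p_z'(\zeta_j)|\ge c|z|^{4/5}$. For $k=0,1$,
\[
\frac{\zeta^k}{p_z(\zeta)}=\sum_{j=1}^5\frac{\zeta_j^k}{p_z'(\zeta_j)}\,\frac1{\zeta-\zeta_j},\qquad\Big|\frac{\zeta_j^k}{p_z'(\zeta_j)}\Big|\le C|z|^{-3/5}.
\]
Multiply the equation by $e^{\lambda x-\gamma t}$ and take the Fourier transform. Then $P$ becomes $p_z(i\xi-\lambda)$ and $\partial_x$ becomes $i\xi-\lambda$. The real part of $p_z(i\xi-\lambda)$ is a polynomial of degree four in $\xi$ that does not depend on $\tau$. So, except for finitely many $\tau$, no root has real part $-\lambda$. In that case each $(i\xi-\lambda-\zeta_j)^{-1}$ is the Fourier transform of an integrable function of modulus at most one. Consequently
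\[
\big\|\mathcal F_t(e^{\lambda x-\gamma t}q)(\tau,\cdot)\big\|_{L^\infty_x}\le C|\gamma+i\tau|^{-3/5}\big(\|e^{\lambda x}F_0\|_{L^1}+\|e^{\lambda x}F_1\|_{L^1}\big).
\]
The right-hand side is square integrable in $\tau$, and Plancherel's theorem ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}
(i) Choose $\rho_n\ge1$ with $\rho_{n+1}\ge\rho_n+1$ and
\[
\int_{\rho_n}^\infty u_0^2\,dx+e^{-\rho_n}\le8^{-n}.
\]
Take $\eta\in C_c^\infty(0,1)$ with $\|\eta\|_{L^2}=1$, and set $z=\sum_{n\ge1}2^{-n}\eta(\cdot-2\rho_n)$. This function belongs to every $H^k$. If a solution joined $u_0$ to $\eps z$, then \eqref{tail} with $\lambda=1$ would give $\eps^24^{-n}\le C8^{-n}$ for all $n$, which is impossible.

\medskip
(ii) By \eqref{tail}, $e^{\lambda x}u\in L^\infty(0,T;L^2(1,+\infty))$ for every $\lambda>0$. We can therefore choose $\rho\ge1$ such that $u(0)$ and $u(T)$ vanish for $x\ge\rho$ and
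\[
C_0\int_\rho^\infty\|u(\cdot,x)\|_{L^2(0,T)}\,dx\le1 .
\]
Let $q=\chi(x-\rho+1)u$, extended by zero to $\R^2$. Since $q$ vanishes at $t=0$ and $t=T$,
\[
Pq=F_0-\tfrac12(uq)_x\quad\text{in }\mathcal D'(\R^2),
\]
where $F_0\in L^1$ is supported in $[0,T]\times[\rho,\rho+1]$. By Lemma \ref{carl}, the quantity $E_\lambda=\|e^{\lambda x}q\|_{L^\infty_xL^2_t}$ is finite. By the same lemma and the choice of $\rho$,
\[
E_\lambda\le C_0e^{\lambda(\rho+1)}\|F_0\|_{L^1}+\tfrac12E_\lambda .
\]
Absorbing the last term and letting $\lambda\to+\infty$, we find that $u=0$ on $(0,T)\times(\rho+1,+\infty)$.

We finish with the theorem of Saut and Scheurer \cite[Section 4]{SS}. It states that if a solution in $L^2_{\rm loc}(H^5_{\rm loc})$ of $u_t-\partial_x^5u+\sum_{j\le4}r_j\partial_x^ju=0$, with locally bounded $r_j$, vanishes on an open set, then it vanishes on the horizontal component of that set. It applies with $r_1=\alpha+u$, $r_3=\beta$ and the other coefficients equal to zero. Hence $u\equiv0$ on $(0,T)\times(0,+\infty)$.\qed

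\end{document}
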